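# M-convexity and the Limits of Fast Convergence in Symmetric Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Goemans, Harks, Peis, and Zenklusen (2015) used M-convexity to explain why one best response per player always yields a pure Nash equilibrium of a symmetric congestion game on an extension-parallel network. We determine all inclusion-free strategy families that have this property for arbitrary nonnegative nondecreasing costs. They are the products of cross-free families or, equivalently, the products of families whose potentials are always M-convex. Among acyclic networks they correspond to series compositions of ladders with extension-parallel rungs, which need not be series-parallel. We also construct symmetric games on series-parallel networks with linear costs that admit exponentially long best-response sequences.

*Keywords:* Congestion games, best-response dynamics, M-convex function, cross-free family, series-parallel network

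## 1. Introduction

Best-response dynamics converges in every congestion game [13], at a speed that depends on the structure of the strategies. For symmetric games on extension-parallel networks, Fotakis [5] proved that no player moves twice, so that $n$ players need at most $n$ steps. Fujishige, Goemans, Harks, Peis, and Zenklusen [7] showed that the potential of such a game is M-convex, and that one round of best responses is a greedy algorithm minimizing it. They left the search for further instances to future work. Kleer [10], who applied their result to sampling, remarked that he knew no other interesting class of symmetric games with an M-convex potential.

Several related boundaries are known. Tree-representable families, which correspond to extension-parallel networks, have been characterized through strong equilibria [8, 9] and greedy play [11]. Ackermann, Röglin, and Vöcking [1] identified the matroid property as the condition on individual strategy sets that guarantees polynomial convergence in games that need not be symmetric. They also obtained exponentially long best-response sequences in symmetric games on general networks, although equilibria of these games can be computed in polynomial time [4]. On a series-parallel network, players who enter the empty network one by one along best responses reach an equilibrium [6]. We know of no earlier superpolynomial lower bound for symmetric games on series-parallel networks.

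This paper extends the convergence theorem of [5, 7] to its exact range among symmetric games with inclusion-free strategy families. One round always suffices if and only if the family is a product of cross-free families (Theorem 3). Hence the M-convexity found in [7] is also necessary, factor by factor. Theorem 9 describes the resulting acyclic networks explicitly. On series-parallel networks, by contrast, a best-response sequence can be exponentially long in both the number of players and the number of arcs, even with linear costs (Theorem 10). With general costs, four players responding in cyclic order can need a number of rounds linear in the number of arcs (Theorem 12).

Sections 2 and 3 collect definitions and the results we use on M-convex functions. Section 4 proves the characterization, and Section 5 applies it to acyclic networks. Section 6 contains the lower bounds.

## 2. Congestion Games

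All games in this paper are *symmetric*. There are $n$ players, a finite set $A$ of resources, and a common nonempty strategy family $\mathcal S\subseteq 2^A$. Each $a\in A$ has a nondecreasing cost function $c_a:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ with $c_a(0)=0$. In a *configuration* $\mathcal P=(P_1,\dots,P_n)\in\mathcal S^n$, the *load* $\nu_{\mathcal P}(a)$ is the number of players using $a$. The cost of player $i$ and Rosenthal's *potential* are

$$\pi_i(\mathcal P)=\sum_{a\in P_i}c_a(\nu_{\mathcal P}(a)),\qquad \Phi(\mathcal P)=\sum_{a\in A}\hat c_a(\nu_{\mathcal P}(a)),$$

where $\hat c_a(k)=c_a(0)+\dots+c_a(k)$. A change of strategy by player $i$ alters $\pi_i$ and $\Phi$ by the same amount [13].

A *best response* minimizes a player's cost, given the strategies of the others. In a *pure Nash equilibrium* everyone plays a best response. In each step of a *best-response sequence*, one player switches to a best response and strictly lowers her cost. A *round* starts from any configuration and lets each player, in any order, choose any best response once. This is Procedure(Best_Response) of [7].

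The family $\mathcal S$ is a *clutter* if none of its members contains another. The arc sets of the elementary $st$-paths of a directed graph form a clutter, as do the bases of a matroid. We write $\chi_P$ for the characteristic vector of $P$, and $w(P)=\sum_{a\in P}w(a)$.

## 3. M-convex Functions

Let $W$ be a finite nonempty set, with unit vectors $\chi_u$ $(u\in W)$. A function $f:\mathbb Z^W\to\mathbb R\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom}f$ is *M-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x(u)>y(u)$, some $v$ with $x(v)<y(v)$ satisfies

$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).\tag{1}$$

Put $\Delta_n=\{x\in\mathbb Z^W_{\ge0}\mid x(W)=n\}$. A family of sets is *laminar* if any two members are disjoint or nested. We need two known results.

**Proposition 1** ([2, 12]). *Let $\mathcal L\subseteq2^W$ be laminar, and let $g_X$ $(X\in\mathcal L)$ be convex functions on $\{0,\dots,n\}$. Then $\sum_{X\in\mathcal L}g_X(x(X))$, with effective domain $\Delta_n$, is M-convex.*

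**Theorem 2** ([7, Theorem 5]). *Let $f$ be M-convex with $\operatorname{dom}f\subseteq\Delta_n$, and let $x=\chi_{u_1}+\dots+\chi_{u_n}\in\operatorname{dom}f$. For $i=1,\dots,n$, replace $x$ by a minimizer of $f$ on $\{x-\chi_{u_i}+\chi_v\mid v\in W\}$. Then the final $x$ minimizes $f$.*

For a game, take $W=\mathcal S$, let $x(P)$ count the players using $P$, and put $\mathcal Q_a=\{P\in\mathcal S\mid a\in P\}$. The potential becomes

$$\tilde\Phi(x)=\sum_{a\in A}\hat c_a(x(\mathcal Q_a))\qquad(x\in\Delta_n),\tag{2}$$

and a round is a run of the algorithm of Theorem 2 on $\tilde\Phi$.

## 4. Congestion Games on Cross-free Families

The *pattern* of a strategy $P$ on two resources $a,b$ is $(\chi_P(a),\chi_P(b))$, written $00$, $01$, $10$, or $11$. Two patterns are *opposite* if they differ in both places. We say that $a$ and $b$ *cross* in a family if its members show all four patterns. A family is *cross-free* if no two resources cross in it.

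A family is the *product* of $\mathcal S_1,\dots,\mathcal S_r$ if it equals $\{P_1\cup\dots\cup P_r\mid P_j\in\mathcal S_j\}$, where $\mathcal S_j\subseteq2^{A_j}$ for a partition $A_1,\dots,A_r$ of $A$.

**Theorem 3.** *For a clutter $\mathcal S$ and any fixed number $n\ge2$ of players, the following are equivalent.*

(a) *For all costs, every round ends in a pure Nash equilibrium.*

(b) *For all costs, every round ends in a minimizer of $\Phi$.*

(c) *For all costs, no player moves twice in a best-response sequence.*

(d) *$\mathcal S$ is a product of cross-free families.*

(e) *$\mathcal S$ is a product of families each of which has an M-convex potential (2) for all costs.*

*If (d) fails, then (a)–(c) fail already for costs that are affine on positive loads.*

The first lemma uses the standard passage from cross-free to laminar families by complementation (cf. [3]).

**Lemma 4.** *Let $n\ge2$. A family $\mathcal S$ is cross-free if and only if $\tilde\Phi$ is M-convex for all costs.*

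(Proof) Let $\mathcal S$ be cross-free and fix $P_0\in\mathcal S$. For each $a\in P_0$, rewrite the term of $a$ in (2) as $\hat c_a(n-x(\mathcal S\setminus\mathcal Q_a))$. Every term is now a convex function of $x(X)$ for a set $X$ that does not contain $P_0$. If two of these sets intersected without being nested, their resources would cross. Hence Proposition 1 applies.

Conversely, suppose that $P_{00},P_{01},P_{10},P_{11}$ show the four patterns on $a,b$. Let $c_a(k)=c_b(k)=k$, and let all other costs vanish. Take

$$x=(n-1)\chi_{P_{00}}+\chi_{P_{11}},\qquad y=(n-2)\chi_{P_{00}}+\chi_{P_{01}}+\chi_{P_{10}},$$

and $u=P_{11}$. The left side of (1) is $4$, while the right side is $5$ for both choices of $v$. □

The main work is the necessity of (d). By a *face* we mean the family of all members of $\mathcal S$ that minimize some strictly positive weight vector $w\in\mathbb R^A$. If $\mathcal F$ is a face and $d\in\mathbb R^A$ is arbitrary, then the minimizers of $d$ in $\mathcal F$ form a face, defined by $w+\varepsilon d$ for small $\varepsilon>0$.

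An *obstruction* consists of a face $\mathcal F$ and two resources that cross in $\mathcal S$ but on which $\mathcal F$ shows exactly three patterns.

**Lemma 5.** *If there is an obstruction, then (a) and (c) fail for affine costs.*

(Proof) Let $\mathcal F,a,b$ be an obstruction, with $\mathcal F$ defined by $w$. Choose $P\in\mathcal S$ with the pattern missing from $\mathcal F$. Choose $Q,R,S\in\mathcal F$ such that, on $a,b$, the strategy $Q$ is opposite to $P$, $R$ differs from $Q$ only at $b$, and $S$ is opposite to $R$. For $k\ge1$ put

$$\begin{aligned}c_a(k)&=\Lambda w(a)+2\bigl(k-(n-2)\chi_Q(a)\bigr)-3,\\ c_b(k)&=\Lambda w(b)+4\bigl(k-(n-2)\chi_Q(b)\bigr)-6,\end{aligned}$$

and $c_e(k)=\Lambda w(e)$ for all other $e$. For large $\Lambda$ these functions have nonnegative coefficients, and all best responses lie in $\mathcal F$.

Suppose that $n-2$ opponents of a player have the pattern of $Q$ and the remaining one plays $Y$. Her cost for playing $X$ is then

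$$\Lambda w(X)+\chi_Y(a)+2\chi_Y(b)-\delta(X,Y),$$

where $\delta(X,Y)=|\chi_X(a)-\chi_Y(a)|+2|\chi_X(b)-\chi_Y(b)|$. Her best responses are thus the members of $\mathcal F$ farthest from $Y$ in $\delta$. If $Y$ has the pattern of $P$, $Q$, or $R$, they are the members with the pattern of $Q$, $R$, or $S$, respectively.

Start with players $1,\dots,n-1$ on $Q$ and player $n$ on $P$, and run a round in the order $1,\dots,n$. The first $n-1$ players keep their pattern, and player $n$ takes that of $R$. Player 1 is then not playing a best response, so (a) fails, however ties are broken.

Next, start with players $1$ and $n$ on $P$ and all others on $Q$. Player 1 can move to $Q$, then player $n$ to $R$, and then player 1 to $S$. So (c) fails. □

**Lemma 6.** *If there is no obstruction, then every face $\mathcal F$ is a product of cross-free families.*

(Proof) We may assume $|\mathcal F|\ge2$. Suppose that $a,b$ cross in $\mathcal F$. For $d\in\mathbb R^A$, let $\mu_{ij}$ be the minimum of $d(P)$ over the members of $\mathcal F$ with pattern $ij$. We claim that

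$$\mu_{00}+\mu_{11}=\mu_{01}+\mu_{10}.\tag{3}$$

Adding $\alpha$ to $d(a)$ and $\beta$ to $d(b)$ adds $\alpha i+\beta j$ to $\mu_{ij}$, and preserves the difference between the two sides. If (3) fails, select a term on the larger side and choose $\alpha,\beta$ so that the other three terms become equal. The selected term then exceeds them. The minimizers of the new vector in $\mathcal F$ form a face with exactly three patterns, which is an obstruction. This proves (3).

Call a resource *variable* if some but not all members of $\mathcal F$ contain it. We next show that if $a,b$ cross, then every variable resource $e$ crosses $a$ or $b$. Let $I_0$ and $I_1$ be the sets of patterns on $a,b$ shown by the members avoiding $e$ and containing $e$, respectively. By (3) for $d=\pm\chi_{\{e\}}$, each of these nonempty sets has as many elements in $\{00,11\}$ as in $\{01,10\}$. Each is therefore the whole square $\{0,1\}^2$ or one of its sides. Together they cover the square, so if both are sides, they are parallel. In all cases one of the two coordinates is nonconstant on both $I_0$ and $I_1$. The corresponding resource crosses $e$.

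It follows that not crossing in $\mathcal F$ is an equivalence relation on the variable resources. Let $A_1,\dots,A_r$ be its classes, and add the other resources to $A_1$. Each family $\mathcal F_j=\{P\cap A_j\mid P\in\mathcal F\}$ is cross-free.

Consider the polytope $\operatorname{conv}\{\chi_P\mid P\in\mathcal F\}$. Two adjacent vertices are the only minimizers in $\mathcal F$ of some $d$. If they differed at resources $a,b$ from distinct classes, two opposite patterns would attain the minimum and the other two would not, contrary to (3). So adjacent vertices differ within a single $A_j$.

Finally, take any $P_j\in\mathcal F_j$ $(j=1,\dots,r)$. Let $d_j$ be $-1$ on $P_j$, $+1$ on $A_j\setminus P_j$, and $0$ elsewhere. Let $P\in\mathcal F$ minimize $d=\sum_jd_j$. If $P\cap A_j\ne P_j$, then $P$ does not minimize $d_j$, so some adjacent vertex $P'$ has $d_j(P')<d_j(P)$. This vertex differs from $P$ only within $A_j$, whence $d(P')<d(P)$, a contradiction. Thus $P_1\cup\dots\cup P_r=P\in\mathcal F$. □

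**Lemma 7.** *If $\mathcal S$ is a clutter without an obstruction, then $\mathcal S$ itself is a face.*

(Proof) Let $\mathcal F$ be an inclusion-maximal face, defined by $w$, and suppose that $R\in\mathcal S\setminus\mathcal F$. Since $\mathcal S$ is a clutter, $A\setminus R$ meets every member of $\mathcal F$. Let $Z\subseteq A\setminus R$ be minimal with this property.

Write $\mathcal F$ as a product as in Lemma 6. If each factor had a member avoiding $Z$, their union would avoid $Z$. Hence some $Z\cap A_j$ meets every member of $\mathcal F$, and minimality gives $Z\subseteq A_j$.

Suppose that a member of $\mathcal F$ contains distinct $a,b\in Z$. By minimality, some members meet $Z$ exactly in $\{a\}$ and exactly in $\{b\}$. So $\mathcal F$ shows $11$, $10$, and $01$. It does not show $00$, because $\mathcal F_j$ is cross-free, but $R$ does. This is an obstruction.

Consequently every member of $\mathcal F$ meets $Z$ exactly once. As $\tau$ grows from $0$, these members have a common weight under $w+\tau\chi_Z$ that tends to infinity, while the weight of $R$ is constant. At the first $\tau$ at which a strategy outside $\mathcal F$ ties with them, we obtain a face strictly containing $\mathcal F$, a contradiction. □

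(Proof of Theorem 3) Lemma 4 shows that (d) and (e) are equivalent.

Assume (d). The potential is the sum of the potentials of the factors, and a strategy is a best response exactly when each of its parts is one in its factor. A round therefore induces a round in each factor. Lemma 4 and Theorem 2 give (b), which implies (a).

To deduce (c), suppose that player $i$ is playing a best response and another player $j$ moves. Freeze the remaining players and absorb their loads into the costs. Letting $i$ keep her strategy and then letting $j$ move is a round of the resulting two-player game. By what we just proved, it ends in an equilibrium. So $i$ is still playing a best response, and (c) follows.

Conversely, if (a) or (c) holds for all affine costs, then Lemma 5 excludes obstructions. Lemmas 6 and 7 then give (d). □

**Remark 1.** For $n=2$, the sequence in Lemma 5 has three steps. Hence, for clutters, (d) is also equivalent to the statement in the form given by Fotakis: for all $n$ and all costs, every best-response sequence has at most $n$ steps.

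**Remark 2.** The clutter assumption is used only for the necessity of (d), and there it cannot be dropped. The family $\{\emptyset,\{a\},\{b\},\{a,b,e\}\}$ violates (d), since $a$ and $b$ cross while $e$ crosses neither. Yet every round ends with all players paying zero.

## 5. Congestion Games on Acyclic Networks

A *network* is a directed graph with distinct terminals $s,t$ in which every vertex and arc lies on an elementary $st$-path. These paths are the strategies. *Series-parallel* networks are built from single arcs by series and parallel composition. *Extension-parallel* networks are those for which one operand of each series composition is a single arc.

**Proposition 8** ([8, 9]). *An acyclic network is extension-parallel if and only if the sets $\mathcal Q_a$ form a laminar family.*

The vertices common to all $st$-paths cut an acyclic network into *blocks*, composed in series. Its path family is the product of those of its blocks.

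A *ladder* is a network consisting of the following parts:

- two vertex-disjoint directed paths, possibly without arcs, namely $U$ starting at $s$ and $L$ ending at $t$;
- extension-parallel networks $R_1,\dots,R_r$, called *rungs*, where $R_i$ leads from a vertex $u_i$ of $U$ to a vertex $v_i$ of $L$ and is otherwise disjoint from the rest.

We require that $u_1,\dots,u_r$ occur in this order on $U$, and $v_1,\dots,v_r$ in this order on $L$, with repetitions allowed.

An extension-parallel network is a ladder with one rung. The Braess network is a ladder with $U=(s,u)$, $L=(v,t)$, and rungs $(s,v)$, $(u,v)$, $(u,t)$. It is not series-parallel.

**Theorem 9.** *The path family of an acyclic network satisfies the conditions of Theorem 3 if and only if every block is a ladder.*

(Proof) Every path of a ladder uses exactly one rung. For an arc $a$ of $U$, the set $\mathcal Q_a$ consists of all paths whose rung lies in a final segment of $R_1,\dots,R_r$. For an arc of $L$ the same holds with an initial segment. Two such sets are nested, are disjoint, or cover all paths. The sets $\mathcal Q_a$ of the arcs of a rung are laminar and contain only paths through that rung. Hence ladders are cross-free, which proves the if part.

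Now assume (d), and consider a block with at least two arcs. None of its arcs lies on all paths, so two of them that belong to different factors cross. Order the vertices of the block topologically as $x_1,\dots,x_q$, and let $K_i$ be the set of its arcs leaving $\{x_1,\dots,x_i\}$. No path uses two arcs of $K_i$, so $K_i$ lies in one factor. For $1<i<q$ some path avoids $x_i$, so $K_{i-1}\cap K_i\ne\emptyset$. The whole block therefore lies in one factor.

We may thus assume that the network is this block, that $\mathcal S$ is cross-free, and that $\mathcal Q_a\ne\mathcal S$ for all $a$. No vertex has both two paths from $s$ and two paths to $t$. Otherwise an arc distinguishing the first two would cross an arc distinguishing the last two.

Say that $a$ and $b$ *overlap* if $\mathcal Q_a$ and $\mathcal Q_b$ intersect and are not nested. In that case $\mathcal Q_a\cup\mathcal Q_b=\mathcal S$. As no $\mathcal Q_e$ equals $\mathcal S$, we obtain:

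$$\text{if $a$ overlaps $b$ and }\mathcal Q_e\supseteq\mathcal Q_a,\text{ then $e$ overlaps $b$.}\tag{4}$$

If no arcs overlap, Proposition 8 applies. Otherwise, call the earlier arc of each overlapping pair *upper* and the later one *lower*.

The head of an upper arc has at least two paths to $t$, one through its partner and one avoiding it. So it has only one path from $s$, and by (4) this path consists of upper arcs. In particular, two upper arcs never overlap. The symmetric statements hold for lower arcs. By (4) it follows that

$$\mathcal Q_a\not\subseteq\mathcal Q_b\ \text{ and }\ \mathcal Q_b\not\subseteq\mathcal Q_a\qquad(a\text{ upper},\ b\text{ lower}).\tag{5}$$

Any two upper arcs $a,a'$ lie on a common path, since otherwise $\mathcal Q_a\subseteq\mathcal Q_{b'}$ for a lower partner $b'$ of $a'$. Hence the upper arcs form a path $U$ from $s$. Likewise the lower arcs form a path $L$ to $t$. Each vertex of $U$ has one path from $s$ and several to $t$, whereas each vertex of $L$ has one path to $t$. So $U$ and $L$ are vertex-disjoint. Moreover, each $st$-path consists of an initial segment of $U$, a middle part with no inner vertex on $U\cup L$, and a final segment of $L$. Call the pair of ends of its middle part its *type*.

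An arc $e$ outside $U\cup L$ overlaps no arc. By (4), $\mathcal Q_e$ is then contained in or disjoint from $\mathcal Q_a$ for each arc $a$ of $U\cup L$. So all paths through $e$ have the same type. Splicing two paths at a common vertex shows that the same holds for the paths through a vertex outside $U\cup L$. The middle parts of each type therefore form a separate rung, which is extension-parallel by Proposition 8.

Finally, suppose that $(u,v)$ and $(u',v')$ are types with $u$ strictly before $u'$ and $v'$ strictly before $v$. Choose $a$ on $U$ between $u$ and $u'$, and $b$ on $L$ between $v'$ and $v$. The two types show the patterns $00$ and $11$, and (5) supplies the other two. This contradiction shows that the rungs are ordered as required. □

## 6. Congestion Games on Series-parallel Networks

Theorem 3 leaves open whether a weaker bound, such as a polynomial one, holds on all series-parallel networks. We show that it does not.

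**Theorem 10.** *For every $k\ge1$ there is a symmetric congestion game with $50k+2$ players, on a series-parallel network with $64k+1$ arcs and linear costs $c_a(x)=\lambda_ax$, that has a best-response sequence of length $36(2^k-1)$. The coefficients $\lambda_a$ are positive integers of $O(k\log k)$ bits.*

As is usual in lower bounds for local search, we nest levels with geometrically scaled costs. The difficulty is to make each level reusable when all players have the same strategies.

Put $m_k=50k+4$. We define a network $H_k$ with source $u_k$ and sink $t$, in which each arc $a$ has a *slope* $\gamma_a$ and a *quota*. Quotas serve only for bookkeeping. The network $H_0$ is one arc $(u_0,t)$ with slope $1$ and quota $4$. For $k\ge1$, write $m=m_{k-1}$ and $K=14(m+12)$, and add to $H_{k-1}$ two vertices $u_k,v_k$ and the following arcs.

| Arcs | Direction | Slope | Quota of each |
|---|---|---|---|
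| $b$ | $u_k\to v_k$ | $14$ | $m+12$ |
| a set $D_j$ of four arcs $(1\le j\le6)$ | $u_k\to v_k$ | $K+2j$ | $1$ |
| a set $T_j$ of two arcs $(0\le j\le6)$ | $u_k\to t$ | $K+2j+1$ | $1$ |
| $e$ | $v_k\to u_{k-1}$ | $4$ | $m$ |
| $\ell_j,\ell'_j$ $(1\le j\le6)$ | $v_k\to t$ | $2m+2$ | $1$ |
| $p_j,p'_j$ $(1\le j\le6)$ | $v_k\to t$ | $2m+1$ | $2$ |

Then $H_k$ is series-parallel and has $64k+1$ arcs. Its quotas form a flow of value $m_k$.

For a given player, the *price* of arc $a$ is $\gamma_a(\nu+1)$, where $\nu$ counts the other players on $a$. The arc is *vacant* for her if $\nu$ is below its quota. A path is *locally cheapest* if, at each of its vertices other than $t$, it takes an outgoing arc of minimum price and all outgoing arcs of that price have the same head. A move is *admissible* if the new path is locally cheapest and, where it first departs from the old path, it takes an arc of strictly smaller price.

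At $u_k$, vacant arcs have price at most $K+13$ and all others at least $K+14$. At $v_k$, vacant arcs have price at most $4m+2$ and all others at least $4m+4$. So only vacant arcs need to be compared. Since $m\ge4$, we have

$$2m+1<2m+2<4m-4<4m<4m+2.\tag{6}$$

These are, in order, the prices of an empty $p$-arc, an empty $\ell$-arc, $e$ with $m-2$ other users, $e$ with $m-1$ other users, and a $p$-arc with one other user.

Call the users of $b$ *passengers* and the users of the $D_j$ *drivers*. The pairs $(\ell_j,p_j)$ and $(\ell'_j,p'_j)$ are the two *cells* of index $j$. A cell $(\ell,p)$ is

- *charged* if $\ell$ carries a driver, and $p$ carries a driver and a passenger;
- *spent* if $\ell$ carries a passenger, and $p$ carries two drivers.

The configuration of four players in $H_0$ is *ready*. For $k\ge1$, a configuration of $m_k$ players in $H_k$ is *ready* if every arc carries its quota and the following hold.

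1. The users of $e$ are passengers and form a ready configuration of $H_{k-1}$.
2. Every cell is charged or spent, and the drivers in the cells of index $j$ are the users of $D_j$.
3. For each $r\in\{0,1,2\}$, exactly two indices have exactly $r$ charged cells.

Ready configurations exist, because each of the twelve cells takes one passenger and two drivers in either state.

**Lemma 11.** *From any ready configuration of $H_k$, one can delete two players, make $36(2^k-1)$ admissible moves, and then insert two players successively along locally cheapest paths, so that the result is ready.*

(Proof) The case $k=0$ is trivial. For $k\ge1$, delete the two users of $T_0$ and carry out stages $j=1,\dots,6$. Stage $j$ starts with $T_{j-1}$ empty and all other arcs at their quotas. It has three parts.

(i) Two drivers, specified below, move from $D_j$ to $T_{j-1}$. Their price at $u_k$ falls from $K+2j$ to $K+2j-1$.

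(ii) Some passengers move. Each keeps $b$, whose price is $K$, since the only other vacant arcs at $u_k$ belong to $D_j$.

(iii) The two users of $T_j$ move to the empty arcs of $D_j$ and become drivers. Their price at $u_k$ falls from $K+2j+1$ to $K+2j$.

In each case the mover takes a cheapest vacant arc at $u_k$. We now specify what happens from $v_k$ on. All comparisons follow from (6), and ties for the minimum occur only between parallel arcs.

*Case A: both cells of index $j$ are charged.* In (i), move the drivers on $\ell_j$ and $\ell'_j$.

In (ii), apply the induction hypothesis to the ready configuration of $H_{k-1}$. The two players that it deletes move from $e$ to $\ell_j$ and $\ell'_j$. Next perform its $36(2^{k-1}-1)$ moves. They remain admissible in $H_k$, because $e$ is now the only vacant arc at $v_k$. Then move the passengers on $p_j$ and $p'_j$ to $e$, one after the other, continuing along the two paths that the hypothesis inserts. The configuration of $H_{k-1}$ is ready again.

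In (iii), the new drivers take $p_j$ and $p'_j$, the only vacant arcs at $v_k$. Both cells are now spent.

*Case B: some cell $(\ell,p)$ of index $j$ is spent.* In (i), move the two drivers on $p$. In (ii), move the passenger on $\ell$ to the empty arc $p$. In (iii), the first new driver takes $\ell$ and the second takes $p$. This cell is now charged, and the other is unchanged.

After stage 6, insert two players on $T_6$, whose arcs are the only vacant ones at $u_k$. All quotas are restored, and conditions 1 and 2 hold. The number of charged cells of each index has increased by one modulo three, so condition 3 holds too.

Case A occurs twice and Case B four times. The number of moves is therefore

$$6\cdot4+2\bigl(4+36(2^{k-1}-1)\bigr)+4=36(2^k-1).\qquad\square$$

(Proof of Theorem 10) Give $u_i$ height $2i$ and $v_i$ height $2i-1$. Put $M=1+m_k\max_a\gamma_a$, and let $\lambda_a=M^h\gamma_a$, where $h$ is the height of the tail of $a$. Since $M=O(k^2)$, these coefficients have $O(k\log k)$ bits.

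Prices are integers at most $M-1$. A strict price advantage at height $h$ therefore saves at least $M^h$, while the whole remainder of a path costs at most $(M-1)(1+M+\dots+M^{h-1})<M^h$. Hence locally cheapest paths are best responses, and admissible moves strictly lower the mover's cost. The moves in Lemma 11 thus form a best-response sequence of the game with $m_k-2$ players. □

This sequence leaves some players waiting for a long time. Our last result shows that even if the players take turns, the number of rounds cannot be bounded in terms of $n$ alone.

**Theorem 12.** *For every $k\ge1$ there are a symmetric four-player game on a series-parallel network with $10k+1$ arcs and an initial configuration with the following property. If the players respond in a fixed cyclic order, each keeping her path when it is a best response, then at least $3k/4$ rounds are needed to reach a pure Nash equilibrium.*

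(Proof) Number the players modulo 4, and let player $\tau$ choose a best response at time $\tau=0,1,\dots$. We construct a game on a network $G_k$, an initial configuration, and a threshold $\theta_k\ge0$ with the following property, however ties are broken. The best-response cost of player $3k$ is below $\theta_k$ at all her turns before time $3k$, and above $\theta_k$ at time $3k$. For $G_0$, take one arc with cost $1$ at positive loads, and put $\theta_0=0$.

Given $G_k$, let $\Lambda$ exceed $\theta_k$ and every possible path cost in $G_k$. Write $[x_1,\dots,x_r]$ for a new arc that costs $\Lambda x_j$ at load $j\le r$ and $20\Lambda$ at larger loads. Denote series and parallel composition by $\cdot$ and $\parallel$. With $g=[0,3]$, $h=[4]$, and $z=[12+\theta_k/\Lambda]$, put

$$\begin{aligned}B&=([0]\parallel[2])\cdot([0]\parallel[2]),& F&=[0,0,0]\parallel[10],\\ X&=\bigl([0,0,0]\cdot(B\parallel g)\bigr)\parallel h,& G_{k+1}&=(G_k\cdot F\cdot X)\parallel z.\end{aligned}$$

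This adds ten arcs. Let $i=3k \bmod 4$. Initially all players traverse $G_k$ as in its initial configuration. In $F$, player $i$ alone uses $[10]$. In $X$, players $i$ and $i+1$ use arc-disjoint paths of $B$, each with one arc $[0]$ and one arc $[2]$. Player $i+2$ uses $h$, and player $i+3$ uses $g$.

Each player's route through $F\cdot X$ is her unique best one. These routes cost $12\Lambda$, $2\Lambda$, $4\Lambda$, and $0$ for players $i,\dots,i+3$. So only player $i$ can prefer $z$, and this depends on how her best-response cost in $G_k$ compares with $\theta_k$. By induction, nothing changes outside $G_k$ before time $3k$, when she moves to $z$.

At time $3k+1$, player $i+1$ takes both arcs $[0]$ of $B$. At time $3k+2$, player $i+2$ moves from $h$ to $g$, which lowers her cost in $X$ from $4\Lambda$ to $3\Lambda$. At time $3k+3$, every path costs player $i+3$ at least $3\Lambda$, whereas she paid less than $\Lambda$ at her earlier turns. Thus $\theta_{k+1}=2\Lambda$ completes the induction.

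For $k\ge1$, the response at time $3k-1$ in $G_k$ is a strict improvement. Under the rule in the theorem an equilibrium is never left, so at least $3k$ turns are needed to reach one. □

## 7. Concluding Remarks

For symmetric congestion games on clutters, convergence in one round for all costs is equivalent to M-convexity of the potential on each factor of a product decomposition. This class includes networks that are not series-parallel, while series-parallel networks in general admit exponentially long best-response sequences.

Theorem 10 exhibits one long sequence. Unlike the result of [1] for general networks, it does not assert that every sequence from some configuration is long. We leave open whether players who respond in cyclic order on a series-parallel network always reach an equilibrium in a number of rounds polynomial in $n$ and $|A|$. By Theorem 12, such a bound would have to be at least linear in $|A|$.
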